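# Sums & Maxima: Exactly Which $\mathcal{P}^n$ Potentials Have Tractable Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohli, Kumar and Torr studied optimal expansion and swap moves for clique potentials $f(\sum\phi)$ and $f(\max\phi)$, where $\phi$ is a pairwise function. We replace their conditions by necessary and sufficient ones, outside which finding the optimal move is NP-hard. The classification yields two families beyond theirs whose expansion moves we reduce to a single st-mincut. The first includes all powers with exponent in $(0,1]$ of the number of disagreeing pairs, and corrects their claim that $f$ must be linear. The second consists of concave functions of the diameter of the labels in a tree, and no other geodesic label space admits such potentials at all scales. Finally, we give a potential whose moves take polynomial time but have no graph representation.

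## I. INTRODUCTION

The $\alpha$-expansion and $\alpha\beta$-swap algorithms [1] repeatedly replace a labelling by the best one in an exponentially large neighbourhood. Their reach depends on the class of energies for which this step can be carried out exactly.

Kohli, Kumar and Torr [11] examined potentials $f(\oplus_{i,j}\phi(x_i,x_j))$ on cliques of any size. They obtained polynomial time moves in three cases:

- swaps, for $\oplus=\sum$, concave non-decreasing $f$, and a class of $\phi$ containing the semi-metrics;
- expansions, for $\oplus=\sum$, increasing linear $f$ and metric $\phi$;
- expansions, for $\oplus=\max$, increasing linear $f$ and Potts $\phi$.

The last case is the $\mathcal P^n$ Potts model, for which they also gave a graph construction.

We determine the boundary of tractability for both operators and both moves. For sums, it is described by one interval of real numbers attached to $\phi$, when all clique sizes and scales are allowed (Theorems 1 and 2). For maxima, it is described by monotonicity and an inequality on four labels (Theorems 3 and 4). We then construct graphs for all the families which are tractable for semi-metric sums or geodesic maxima (Theorems 5 and 6). Theorem 7 shows that this cannot be done for all tractable maxima.

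**Related potentials:** Later work found exact graph cut moves for other families, including the robust $\mathcal P^n$ model [12] and label costs [4]. General submodular moves can be handled by submodular flow [6].

Closest to our sums are cooperative cuts, which apply a concave function to a sum of pairwise terms. They are minimized through upper bounds [9] or by searching over auxiliary variables [13]. Closest to our maxima are the diameter potentials of Dokania and Kumar [5], which are minimized through a hierarchy of $\mathcal P^n$ Potts problems. Co-occurrence costs [15] and truncated max-of-convex models [16] are treated by moves which minimize an overestimate of the energy. Bryant and Tupper [2] study submodularity for diversities, a class of set functions containing diameters. To our knowledge, neither the classifications nor the two graph constructions below appear in earlier work.

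**Organization of the Paper:** Sections II and III collect standard tools. Section IV contains the classification, and Section V the graph constructions. Section VI gives the potential which has no graph. The lemmas are proved in the Appendix.

## II. PRELIMINARIES

Let $\mathcal L$ be a finite label set. We consider energies

$$E(\mathbf x)=\sum_i\psi_i(x_i)+\sum_{i,j}w_{ij}[x_i\ne x_j]+\sum_{c}\psi_c(\mathbf x_c),\qquad w_{ij}\ge0, \tag{1}$$

with arbitrary unary terms. On a clique of size $n\ge2$ the potentials of interest are

$$f\Big(w\sum_{i,j}\phi(x_i,x_j)\Big)\qquad\text{and}\qquad f\Big(w\max_{i,j}\phi(x_i,x_j)\Big), \tag{2}$$

where $\phi$ is symmetric and $w>0$ is a scale.

The indices run over all ordered pairs, including $i=j$. The proofs in [11] use unordered pairs of distinct variables. The two conventions give sums differing by a factor of two when $\phi(a,a)=0$ for all $a$. They give equal maxima when $\phi(a,a)\le\phi(a,b)$ for all $a,b$.

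### A. Penalty Functions and Distances

A *penalty function* is a continuous, non-decreasing, non-constant function $f:[0,\infty)\to\mathbb R$.

A *semi-metric* is a symmetric function which is zero on the diagonal and positive elsewhere. It is a *metric* if the triangle inequality holds, and *uniform* if it is a multiple of $[a\ne b]$. A metric space is *geodesic* if any two points are joined by a path whose length is their distance. It is a *metric tree* if this path is always the only arc between them.

### B. Graph Representable Functions

A function $H$ on a lattice is *submodular* if $H(x\wedge y)+H(x\vee y)\le H(x)+H(y)$. For binary variables it suffices to check this on two variables at a time.

A function of binary variables is *graph representable* if it is the minimum, over auxiliary binary variables, of a quadratic polynomial in which products of distinct variables have non-positive coefficients. Equivalently, up to a constant, it is the least capacity of an st-cut in a directed graph when the variables equal to 1 are placed on the source side and the others on the sink side. Such functions are submodular and closed under addition [14]. A constraint $e\le e'$ can be imposed by a large multiple of $e(1-e')$.

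We encode an auxiliary variable $p$ ranging over a finite set $P\subset\mathbb R$ by the threshold variables $[p\ge p_0]$, $p_0\in P$. The next lemma gathers known devices [7], [10], [12], [17].

*Lemma 1:* Let $y$ be a sum of $m$ binary variables and let $v$ be another binary variable.

(a) The following are graph representable with $O(m^2)$ arcs:

- $g(y)$, for concave $g$;
- $(1-v)g(y)$, for concave non-decreasing $g$ with $g(0)=0$;
- $-vg(y)$, for convex non-decreasing $g$ with $g(0)=0$.

(b) Let $D\subseteq P\times R$ be non-empty and closed under coordinatewise minimum and maximum. A submodular function on $D$, together with the constraint $(p,r)\in D$, is graph representable with $O(|P||R|)$ arcs.

## III. MOVES AND THEIR COMPLEXITY

In an $\alpha$-expansion each variable keeps its label or takes $\alpha$. We write $s_i=1$ if variable $i$ keeps its label. In an $\alpha\beta$-swap the variables labelled $\alpha$ or $\beta$ choose freely between these two labels.

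Let $\psi$ be invariant under permutations of its $n$ arguments. We call it *expansion regular* if

$$\psi(\alpha,\alpha,\mathbf z)+\psi(a,b,\mathbf z)\le\psi(a,\alpha,\mathbf z)+\psi(\alpha,b,\mathbf z) \tag{3}$$

for all $\alpha,a,b\in\mathcal L$ and $\mathbf z\in\mathcal L^{n-2}$. We call it *swap regular* if (3) holds whenever $a=b$. These conditions say that all move energies of the respective type are submodular.

The following lemma adapts the known Boolean dichotomy [3], [14] to moves. Arithmetic on the values of the potentials is counted at unit cost.

*Lemma 2:* If all clique potentials in (1) are expansion regular, the optimal expansion move can be found in polynomial time. If a fixed $\psi$ is not expansion regular, the problem is NP-hard even when every $\psi_c$ equals $\psi$. The same holds for swaps.

It therefore suffices to classify regular potentials. For swaps, regularity already gives a graph. The move energy depends only on how many variables choose $\beta$, regularity makes this dependence concave, and Lemma 1(a) applies. The graph constructions in Section V are thus needed only for expansions.

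## IV. CLASSIFYING $\mathcal P^n$ POTENTIALS

### A. Conditions for Sums

Let $\phi$ be non-negative, symmetric and non-constant. For a probability vector $\mu$ on $\mathcal L$ and labels $\alpha,a,b$, put

$$q=\sum_{l,l'}\mu_l\mu_{l'}\phi(l,l'),\qquad u_a=\sum_l\mu_l\big(\phi(a,l)-\phi(\alpha,l)\big),$$

$$\tau=\phi(a,\alpha)+\phi(\alpha,b)-\phi(a,b)-\phi(\alpha,\alpha).$$

Let $K_{\rm exp}$ be the set of real numbers $\kappa$ such that

$$\tau q+2\kappa\,u_au_b\ge0\qquad\text{for all }\mu,\alpha,a,b. \tag{4}$$

Define $K_{\rm swap}$ in the same way using only $a=b$. Each set is a closed interval, possibly empty. Each is bounded below, since some $u_a$ is non-zero.

We call $f$ *$\kappa$-concave* if, on $(0,\infty)$, it is a concave function of $B_\kappa(\xi)=\int_1^\xi t^{-\kappa}dt$. We define *$\kappa$-convex* likewise. Thus 0-concave means concave, and 1-convex means that $f(e^t)$ is convex in $t$.

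*Theorem 1:* Let $f$ be a penalty function. The potentials $f(w\sum\phi)$ are expansion regular for all $n$ and $w$ if and only if

1. $K_{\rm exp}$ is non-empty, with endpoints $\kappa_-\le\kappa_+\le\infty$;
2. $f$ is $\kappa_-$-concave;
3. $f$ is $\kappa_+$-convex, if $\kappa_+<\infty$.

The same holds for swaps with $K_{\rm swap}$.

*Proof:* We treat expansions. For swaps, set $a=b$ throughout.

Assume first that $f$ is smooth on $(0,\infty)$. We show that regularity for all $n,w$ is equivalent to

$$\tau q\,f'(\xi)-2u_au_b\,\xi f''(\xi)\ge0\qquad\text{for all }\xi>0\text{ and all }\mu,\alpha,a,b. \tag{5}$$

A labelling with label frequencies $\mu$ has potential $\Psi(\mu)=f(wn^2q(\mu))$. Let $\mathbf e_a$ denote the unit vectors. The derivatives of $q$ in the directions $\mathbf e_a-\mathbf e_\alpha$ and $\mathbf e_b-\mathbf e_\alpha$ are $2u_a$ and $2u_b$, and the mixed derivative is $-2\tau$. Where $q>0$, the mixed derivative of $\Psi$ is therefore

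$$-\frac{2\xi}{q^2}\Big(\tau qf'(\xi)-2u_au_b\,\xi f''(\xi)\Big),\qquad \xi=wn^2q. \tag{6}$$

Inequality (3) says that the corresponding mixed difference of $\Psi$, with steps $1/n$, is non-positive.

Suppose the potentials are regular. Fix $\xi>0$ and a rational $\mu$ with positive entries. Let $n\to\infty$ with $n\mu$ integral, and choose $w$ so that $wn^2q(\mu)=\xi$. Then $\Psi$ does not depend on $n$, and $n^2$ times the mixed difference tends to (6). This proves (5) for such $\mu$, and continuity gives it for all $\mu$.

Conversely, suppose (5) holds. A mixed difference is the integral of (6) over a parallelogram, so it is non-positive when the parallelogram lies in the interior of the simplex. The general case follows by shrinking towards an interior point and using the continuity of $f$.

Where $f'(\xi)=0$ we also have $f''(\xi)=0$, since $f'\ge0$, so (5) holds there. Where $f'(\xi)>0$, it says that $-\xi f''(\xi)/f'(\xi)\in K_{\rm exp}$. Hence (5) is equivalent to $K_{\rm exp}\neq\emptyset$ together with

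$$\kappa_-f'(\xi)\le-\xi f''(\xi)\le\kappa_+f'(\xi),$$

where the second inequality is omitted if $\kappa_+=\infty$. The derivative of $f$ with respect to $B_\kappa$ is $\xi^\kappa f'(\xi)$. The two inequalities are therefore conditions 2 and 3.

For general $f$, put $f_\epsilon(\xi)=\int f(\xi e^t)\eta_\epsilon(t)\,dt$, where $\eta_\epsilon$ is a smooth probability density supported on $[-\epsilon,\epsilon]$. For small $\epsilon$ these are penalty functions, smooth on $(0,\infty)$, and they converge pointwise to $f$. Both sides of the claimed equivalence are preserved by rescaling the argument, by averaging and by pointwise limits. Here we use that $B_\kappa(C\xi)$ is an increasing affine function of $B_\kappa(\xi)$ for $C>0$. So each side holds for $f$ exactly when it holds for all these $f_\epsilon$. ∎

For semi-metrics the intervals can be found explicitly.

*Theorem 2:* Let $\phi$ be a semi-metric on at least three labels and let $f$ be a penalty function. The potentials $f(w\sum\phi)$ are swap regular for all $n,w$ if and only if $f$ is concave. They are expansion regular for all $n,w$ if and only if either

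(i) $\phi$ is a metric and $f$ is affine, or

(ii) $\phi$ is uniform, $f$ is concave, and $f(e^t)$ is convex in $t$.

*Proof:* Taking $\mu=\mathbf e_\alpha$ and $a=b\ne\alpha$ in (4) gives $\kappa\ge0$. Since $\tau\ge0$ whenever $a=b$, we obtain $K_{\rm swap}=[0,\infty)$. Also, $0\in K_{\rm exp}$ exactly when $\phi$ is a metric.

Suppose $\phi$ is not uniform. Then there are distinct labels with $\phi(a,\alpha)<\phi(a,b)$. At $\mu=\mathbf e_a$ we have $q=0$ and $u_a<0<u_b$, which forces $\kappa\le0$. So $K_{\rm exp}$ is $\{0\}$ for a metric and is empty otherwise.

Suppose $\phi(a,b)=[a\ne b]$. Then $u_a=\mu_\alpha-\mu_a$. For $\kappa\ge0$, inequality (4) can fail only if $u_au_b<0$, say $u_a>0>u_b$. In that case the three labels are distinct, $\tau=1$, and

$$-2u_au_b\le2\mu_\alpha\mu_b\le q.$$

Hence $[0,1]\subseteq K_{\rm exp}$. For distinct $\alpha,a,b$ and $\mu=\epsilon\mathbf e_\alpha+(1-\epsilon)\mathbf e_b$ with small $\epsilon>0$, inequality (4) gives $\kappa\le(1-\epsilon)/(1-2\epsilon)$. Thus $K_{\rm exp}=[0,1]$, and Theorem 1 completes the proof. ∎

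Case (ii) contains $\log(1+\xi)$ and $\xi^\theta$ for $0<\theta\le1$. The powers connect the fully connected pairwise Potts model ($\theta=1$) to the $\mathcal P^n$ Potts model ($\theta\to0$).

Theorem 2 of [11] asserts that $f$ must be linear whenever $\phi$ is a metric. Its proof requires an inequality for arbitrary real arguments, including those which no labelling produces. We see that the assertion fails for the uniform metric. Among penalty functions it is correct for every other metric, once all sizes and scales are required.

### B. Conditions for Maxima

For maxima we can decide each potential individually, with no assumption on $f$. For non-empty $A\subseteq\mathcal L$, write

$$F(A)=f\big(w\max_{a,b\in A}\phi(a,b)\big).$$

The potential of a labelling is $F$ of its set of labels. We abbreviate $A\cup\{a\}$ to $A+a$ and omit braces inside $F$.

*Theorem 3:* Let $n\ge4$, let $\phi$ be symmetric and let $f$ be arbitrary. The potential $f(w\max\phi)$ is swap regular if and only if $F$ is non-decreasing under inclusion. It is expansion regular if and only if, in addition,

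$$F(a,b)+F(l,l')\le F(a,l,l')+F(b,l,l')\qquad\text{for all }a,b,l,l'\in\mathcal L. \tag{7}$$

*Proof:* Let $Z$ be the label set of $\mathbf z$. Then (3) reads

$$F(Z+\alpha)+F(Z+a+b)\le F(Z+\alpha+a)+F(Z+\alpha+b). \tag{8}$$

Monotonicity gives (8) for $a=b$.

Conversely, assume (8) for $a=b$ and take $Z=\{l,l'\}$. The choice $\alpha=l$ gives $F(l,l')\le F(l,l',a)$ for every $a$. Inserting this into (8) for general $\alpha$ gives $F(l,l')\le F(l,l',\alpha,a)$. Given $A\subseteq A'$, let $(l,l')$ maximize $\phi$ on $A$ and let $(\alpha,a)$ maximize it on $A'$. The last inequality becomes $F(A)\le F(A')$.

Expansion regularity implies swap regularity, and hence monotonicity. Taking $Z=\{l,l'\}$ and $\alpha=l$ in (8) then gives (7).

Finally, assume monotonicity and (7), and put $A=Z+\alpha$. It is enough to show

$$F(A)+F(A+a+b)\le F(A+a)+F(A+b).$$

If a pair maximizing $\phi$ on $A+a+b$ lies in $A+a$ or in $A+b$, this follows from monotonicity. Otherwise $F(A+a+b)=F(a,b)$. Apply (7) to a pair $(l,l')$ maximizing $\phi$ on $A$, and use monotonicity again. ∎

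Labels are often samples from a continuous space, such as disparities, motion vectors or orientations. In that setting (7) determines the space.

*Theorem 4:* Let $(X,d)$ be a geodesic space with more than one point, let $f$ be a penalty function, and let $n\ge4$. The potentials $f(w\max d)$ are expansion regular for all finite $\mathcal L\subset X$ and all $w>0$ if and only if $X$ is a metric tree and $f$ is concave.

*Proof:* A finite subset of a metric tree spans a finite tree, so sufficiency follows from Theorem 6 below.

For necessity, place $a,l,l',b$ in this order on a geodesic. Choose the points and $w$ so that the scaled gaps are $\eta,\xi,\eta$. Then (7) gives $f(\xi+2\eta)+f(\xi)\le2f(\xi+\eta)$ for all $\xi,\eta\ge0$. So $f$ is concave. A concave penalty function is strictly increasing near zero.

Now suppose $d(a,l),d(a,l')\le d(l,l')$. Then $F(a,l,l')=F(l,l')$, and (7) becomes $F(a,b)\le F(b,l,l')$. Taking $w$ small, we obtain, for all $a,b,l,l'\in X$,

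$$d(a,l),\,d(a,l')\le d(l,l')\quad\Longrightarrow\quad d(a,b)\le\operatorname{diam}\{b,l,l'\}. \tag{9}$$

The following lemma finishes the proof.

*Lemma 3:* A geodesic space satisfying (9) is a metric tree. ∎

In particular, on a circle or in a normed plane, every penalty function gives NP-hard expansion moves for some finite label set and scale.

## V. GRAPH CUTS FOR THE NEW FAMILIES

Case (i) of Theorem 2 is pairwise and is covered by [1]. We now treat case (ii) and trees.

### A. Functions of the Number of Disagreements

Writing a concave function as a minimum of its tangents is a familiar step [10], [13]. On its own it does not suffice here, because switching a variable to $\alpha$ can raise or lower the number of disagreements. We split the slope of the tangent into two auxiliary variables and order them in opposite directions.

*Theorem 5:* Let $f$ be a concave penalty function with $f(e^t)$ convex, and let $Q=\sum_{i,j}[x_i\ne x_j]$. Every expansion move energy of $f(Q)$ is graph representable with $O(n^6)$ arcs, for any number of labels.

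*Proof:* **Preparing $f$.** The two shape conditions order the one-sided derivatives of $f$ in opposite ways. So $f$ is continuously differentiable on $(0,\infty)$, with $f'(\xi)$ non-increasing and $\xi f'(\xi)$ non-decreasing. If $f'$ vanished at one point it would vanish everywhere, so $f'>0$.

Replace $f$ on $[0,1]$ by its tangent at 1. Replace it beyond $n^2$ by $f(n^2)+n^2f'(n^2)\log(\xi/n^2)$. Both monotonicity properties persist. Since $Q$ is an integer in $[0,n^2]$, the potential changes only by $\gamma[Q=0]$ for some $\gamma\ge0$. The correction $-\gamma[Q=0]$ is a $\mathcal P^n$ Potts potential, whose moves are represented in [11] with $O(n)$ arcs.

We may thus assume that $f'$ maps $[0,\infty)$ continuously onto $(0,\lambda_0]$, where $\lambda_0=f'(0)$. For $\lambda\in(0,\lambda_0]$ define

$$h(\lambda)=\max_{\xi\ge0}\big(f(\xi)-\lambda\xi\big),\qquad\sigma(\lambda)=\max\{\xi:f'(\xi)=\lambda\},\qquad\pi(\lambda)=\lambda\sigma(\lambda).$$

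The function $h$ is convex with subgradient $-\sigma$, so it is an integral of $-\sigma$. Since $\sigma$ decreases and $\xi f'(\xi)$ is non-decreasing, $\pi$ is non-increasing.

**The representation.** Write $\lambda=p+r$ and define

$$D=\Big\{(p,r):p,r\ge0,\ \ 0<\lambda\le\lambda_0,\ \ \frac{2n^2pr}{\lambda}\le\pi(\lambda)\Big\},\qquad H(p,r)=\frac{n^2r^2}{\lambda}+h(\lambda).$$

For $a\ne\alpha$, let $y_a=\sum_{i:x_i=a}s_i$ count the variables keeping label $a$. Let $n_\alpha=n-\sum_a y_a$. After the move,

$$Q=n^2-n_\alpha^2-\sum_ay_a^2\ \ge\ 2n_\alpha(n-n_\alpha).$$

We claim that

$$f(Q)=\min_{(p,r)\in D}\Big\{H(p,r)+\sum_{a\ne\alpha}\big(p\,y_a(2n-y_a)-r\,y_a^2\big)\Big\}. \tag{10}$$

Expanding shows that the expression in braces equals

$$h(\lambda)+\lambda Q+\frac{(\lambda n_\alpha-np)^2}{\lambda}.$$

This is at least $f(Q)$, with equality at

$$p=f'(Q)\frac{n_\alpha}{n},\qquad r=f'(Q)\frac{n-n_\alpha}{n}. \tag{11}$$

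This point lies in $D$, because $2n^2pr/\lambda=2\lambda n_\alpha(n-n_\alpha)\le\lambda Q\le\pi(\lambda)$. So (10) holds.

**Submodularity of $H$.** Order $D$ by the coordinates $(-p,r)$. An incomparable pair consists of points $(p_1,r_1),(p_2,r_2)\in D$ with $p_1<p_2$ and $r_1<r_2$. The function $pr/\lambda$ is non-decreasing in both $p$ and $r$, and $\pi$ is non-increasing. Hence the whole rectangle between these points lies in $D$, and $D$ is a sublattice.

Fix $r\in[r_1,r_2]$ and put $\lambda_i=p_i+r$. For $p\in[p_1,p_2]$ we have $2n^2pr/\lambda\le2n^2p_2r/\lambda_2\le\pi(\lambda_2)$. Therefore

$$\frac{n^2p_2^2}{\lambda_2^2}-\frac{n^2p_1^2}{\lambda_1^2}=\int_{p_1}^{p_2}\frac{2n^2pr}{\lambda}\,\frac{dp}{\lambda^2}\le\pi(\lambda_2)\Big(\frac1{\lambda_1}-\frac1{\lambda_2}\Big)\le\sigma(\lambda_1)-\sigma(\lambda_2). \tag{12}$$

On the other hand,

$$H(p,r_2)-H(p,r_1)=\int_{r_1}^{r_2}\Big(n^2-\frac{n^2p^2}{\lambda^2}-\sigma(\lambda)\Big)dr.$$

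By (12), the integrand at $p_2$ is at least the integrand at $p_1$. Thus

$$H(p_1,r_2)+H(p_2,r_1)\le H(p_1,r_1)+H(p_2,r_2),$$

which is submodularity in $(-p,r)$.

**The graph.** Restrict $p$ and $r$ to the $O(n^3)$ values each which (11) gives for integers $0\le Q\le n^2$ and $0\le n_\alpha\le n$. This preserves (10). Lemma 1(b) represents $H$ and its domain with $O(n^6)$ arcs.

Up to non-negative constants, $p$ is a non-negative combination of terms $1-v$, with $v$ a threshold variable of $-p$, and $r$ is a non-negative combination of its own threshold variables. On $[0,n]$, the function $y(2n-y)$ is concave and non-decreasing, while $y^2$ is convex and non-decreasing. Lemma 1(a) therefore represents the remaining terms of (10) with $O(n^5)$ arcs. ∎

### B. Functions of the Diameter in a Tree

Let $T$ be a finite tree with edge lengths $\ell_{uv}\ge0$ and path distance $d$. Place each label $a$ at a node, also denoted $a$, and give it a real offset $\rho_a$. Set

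$$\phi(a,b)=\rho_a+\rho_b+d(a,b). \tag{13}$$

*Theorem 6:* Let $\phi$ have the form (13) and let $f$ be concave and non-decreasing. Every expansion move energy of $f(\max\phi)$ is graph representable with $O(n+m^5)$ arcs, where $m=\min(n+1,|\mathcal L|)$.

*Proof:* At most $m$ labels take part in a move. Keep the subtree they span and suppress its unlabelled nodes of degree two. This leaves $O(m)$ nodes. By linear interpolation and extension, we may assume that $f$ is concave and non-decreasing on all of $\mathbb R$.

Attach a real variable $r_v$ to each node, and define

$$\Gamma(\mathbf r)=\sum_{uv\in T}f(r_u+r_v+\ell_{uv})-\sum_v(\deg v-1)f(2r_v).$$

We claim that, for every non-empty set $A$ of participating labels,

$$F(A)=\min\big\{\Gamma(\mathbf r):\ |r_u-r_v|\le\ell_{uv}\text{ on all edges},\ \ r_a\ge\rho_a\text{ for all }a\in A\big\}. \tag{14}$$

For any choice of root $v_0$ we can write

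$$\Gamma(\mathbf r)=f(2r_{v_0})+\sum_{u\text{ parent of }v}\big[f(r_u+r_v+\ell_{uv})-f(2r_u)\big]. \tag{15}$$

For feasible $\mathbf r$, every bracket is non-negative.

**Lower bound.** Let $a,b\in A$, let $a=v_0,\dots,v_k=b$ be the path between them, and root the tree at $a$. Put $R_i=r_a+r_{v_i}+d(a,v_i)$. The edge constraints give $R_i\ge2r_{v_i}$ and $\delta_i:=R_{i+1}-R_i\ge0$. By concavity, the bracket of the edge $v_iv_{i+1}$ is

$$f(2r_{v_i}+\delta_i)-f(2r_{v_i})\ge f(R_{i+1})-f(R_i).$$

Since $R_0=2r_a$, summing gives $\Gamma(\mathbf r)\ge f(R_k)\ge f(\phi(a,b))$.

**Upper bound.** Let $2R=\max_{a,b\in A}\phi(a,b)$, and regard the edges as segments. The balls with centres $a\in A$ and radii $R-\rho_a\ge0$ intersect pairwise. By the Helly property of subtrees, they share a point $o$. Then $r_v=R-d(v,o)$ is feasible.

Let $o$ lie on the edge $uv$, and root the tree at $u$. (A tree with one node is immediate.) The bracket of $uv$ in (15) is $f(2R)-f(2r_u)$. Every other edge points away from $o$, so its bracket is zero. Hence $\Gamma(\mathbf r)=f(2R)=F(A)$, which proves (14).

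**The graph.** For a pair with $\phi(a,b)=2R$, the two radii sum to $d(a,b)$, so the two balls meet in one point. This pair therefore determines $R$ and $o$. We may restrict each $r_v$ to the at most $m^2$ values arising in this way.

Each edge term is submodular by concavity, and its constraint defines a sublattice. Lemma 1(b) represents $\Gamma$ with $O(m^5)$ arcs. Impose the constraint $r_\alpha\ge\rho_\alpha$, and impose $s_i\le[r_{x_i}\ge\rho_{x_i}]$ for each $i$. By (14), the result represents

$$F\big(\{\alpha\}\cup\{x_i:s_i=1\}\big).$$

This is the move energy unless all $s_i=1$. In that case it is too large by $\gamma=F(A_0+\alpha)-F(A_0)\ge0$, where $A_0$ is the current label set. We correct it by adding

$$-\gamma\prod_is_i=\min_{e\in\{0,1\}}\gamma e\Big(n-1-\sum_is_i\Big).\qquad∎$$

A star with edge lengths $(\gamma_{\max}-\gamma_a)/2$ and offsets $\gamma_a/2$ gives the $\mathcal P^n$ Potts model. Hierarchically well-separated trees give the hierarchical $\mathcal P^n$ Potts model of [5]. A path gives every concave non-decreasing function of $\max_i x_i-\min_ix_i$, including the truncated range, which is one of the potentials of [16].

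## VI. A TRACTABLE POTENTIAL WITHOUT A GRAPH

Živný, Cohen and Jeavons [19] showed that some submodular functions are not graph representable. We show that this happens within the family (2), even for linear $f$ and metric $\phi$.

Let $\mathcal L=\{\alpha\}\cup U\cup V$ be a disjoint union with $|U|=|V|=7$. Put $\alpha$ at distance 2 from every other label. Put each label of $U$ at distance 3 from each label of $V$. Let all other distances between distinct labels be 4. This defines a metric $\phi$.

*Theorem 7:* The potential $\max\phi$ on a clique of size 15 is expansion regular, but one of its expansion move energies is not graph representable, with any number of auxiliary nodes.

*Proof:* We check (7). If two of its four labels coincide, it follows from monotonicity or the triangle inequality. Suppose they are distinct.

- If $\phi(l,l')=4$, the right side is 8.
- If $\phi(l,l')=3$, one of $a,b$ differs from $\alpha$ and so is at distance 4 from $l$ or $l'$. The right side is at least 7.
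- If $\phi(l,l')=2$, one of $l,l'$ is $\alpha$, and the right side is at least 6.

Since $\phi(a,b)\le4$, the potential is regular by Theorem 3.

Now expand $\alpha$ from a labelling which uses every label once. Let $S\subseteq U\cup V$ be the set of labels kept. The move energy $g(S)$ is 0 on the empty set, 2 on singletons, 3 on pairs $\{u,v\}$ with $u\in U$ and $v\in V$, and 4 otherwise.

Suppose a graph represents $g$. Let $C(X)$ be the capacity of the cut with source side $X$. After passing to the residual graph of a maximum flow, we have

$$g(S)=\min\{C(X):X\cap(U\cup V)=S\}$$

with no additive constant. The minimizers are closed under union. Let $X_S$ be the largest one.

If $g(S)+g(S')=g(S\cup S')+g(S\cap S')$, the submodularity of $C$ shows that $X_S\cup X_{S'}$ and $X_S\cap X_{S'}$ are minimizers for $S\cup S'$ and $S\cap S'$. Applied to nested sets, this shows that $X_S$ increases with $S$. For any such pair it then gives $X_S\cap X_{S'}=X_{S\cap S'}$. Hence, for $u\ne u'$ in $U$ and $v\ne v'$ in $V$,

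$$X_u\cap X_{u'}=X_\emptyset,\qquad X_{uv}\cap X_{uv'}=X_u, \tag{16}$$

and the same holds with $U$ and $V$ exchanged.

Consider an arc of positive capacity. It cannot leave $X_\emptyset$, since $C(X_\emptyset)=0$. By (16), it leaves at most one of the sets $X_u$ and at most one of the sets $X_v$.

If it leaves $X_u$, its tail lies in all seven sets $X_{uv}$ and its head lies in at most one. So it leaves at least six of them. The same holds for $X_v$. If it leaves both an $X_u$ and an $X_v$, it leaves at least $6+6-1=11$ of the 49 sets. Summing over arcs gives

$$147=\sum_{u,v}C(X_{uv})\ \ge\ \frac{11}2\Big(\sum_uC(X_u)+\sum_vC(X_v)\Big)=154,$$

a contradiction. ∎

## VII. CONCLUSIONS

We have given exact conditions for tractable moves for both families introduced in [11]. For sums of a semi-metric and for diameters in a geodesic space, either every move in the family is a single st-mincut of polynomial size, or some member has NP-hard moves. For general finite metrics there is a third possibility: polynomial time without a graph representation.

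Theorems 1, 2 and 4 classify families closed under rescaling, so a particular member of a hard family may still satisfy (3). We have not tried to minimize the size of the graphs. It remains open which tractable sums with a non-zero diagonal, and which tractable maxima beyond trees, are graph representable.

## APPENDIX: PROOFS OF THE LEMMAS

**Proof of Lemma 1.** (a) On $\{0,\dots,m\}$, a concave non-decreasing $g$ with $g(0)=0$ is a non-negative combination of the functions $\min(y,j)$, $1\le j\le m$. Any concave function differs from such a $g$ by an affine term. A convex non-decreasing $g$ with $g(0)=0$ is a non-negative combination of the functions $\max(y-j,0)$, $0\le j<m$. Now use

$$(1-v)\min(y,j)=\min_{e\in\{0,1\}}\big[je(1-v)+(1-e)y\big],$$

$$-v\max(y-j,0)=\min_{e\in\{0,1\}}e\big[j-y+m(1-v)\big].$$

The first item is obtained by setting $v=0$ in the first identity.

(b) Let $H$ be the given function. Extend it to $P\times R$ by

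$$\tilde H(x)=\min_{x'\in D}\big(H(x')+M\|x-x'\|_1\big).$$

This is a partial minimum of a jointly submodular function, so it is submodular. For large $M$ it equals $H$ on $D$ and is as large as we wish elsewhere. When it is expanded in threshold variables, the coefficients of products are mixed second differences, which are non-positive. Constraints of the form $e\le e'$ keep the threshold variables consistent. ∎

**Proof of Lemma 2.** Under regularity the move energy is submodular, so it can be minimized in strongly polynomial time [8].

Suppose (3) fails by $\delta>0$. Then $a,b\ne\alpha$. Given a graph $G$, create two variables for each vertex $v$, with current labels $a,b$ and move variables $s_v,s'_v$. Create $n-2$ further variables, held at the labels $\mathbf z$ by large unary costs.

For each edge $uv$, place a clique on the first variable of $u$, the second variable of $v$ and the held variables. It contributes $\delta s_us'_v$ plus affine terms. A Potts term between the two variables of $v$ contributes a positive multiple of $[s_v\ne s'_v]$ plus affine terms.

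Give the Potts terms large weights, cancel all affine terms by unary costs, and add $-\delta s_v/2$ for each $v$. An optimal move then has $s_v=s_v'$ and minimizes

$$\sum_{uv\in G}s_us_v-\tfrac12\sum_vs_v.$$

It therefore selects a maximum independent set of $G$. For swaps, use the same construction with $a=b=\beta$. ∎

**Proof of Lemma 3.** We use the following theorem of Wenger [18]. Let $X$ be geodesic and let $\Lambda>0$. Suppose that every non-empty intersection $I$ of two closed balls satisfies $B(z,\nu)\subseteq I\subseteq B(z,\Lambda\nu)$ for some $z\in X$ and $\nu\ge0$. Then $X$ is a metric tree.

Let $I=B(a,r)\cap B(b,r')$ be non-empty, with $r\le r'$, and put $e=r+r'-d(a,b)\ge0$. Take $s,t\in I$ and write $\delta=d(s,t)$. We first show that

$$\delta\le r'\quad\Longrightarrow\quad\delta\le2e. \tag{17}$$

Every use of (9) below has $(l,l')=(s,t)$.

- If $\delta\ge r$, then $a$ is within $\delta$ of both $s$ and $t$, and (9) gives $d(a,b)\le r'$. So $e\ge r$ and $\delta\le2r\le2e$.
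- If $\delta<r$, take a midpoint of $s$ and $t$. By (9), it is within $r'$ of $b$. Move from it towards $b$ for a distance $\delta/2$, stopping if $b$ is reached, and call the resulting point $y$. Then $d(y,b)\le r'-\delta/2$. Also, $y$ is within $\delta$ of both $s$ and $t$, so (9) gives $d(y,a)\le r$. Hence $d(a,b)\le r+r'-\delta/2$, that is, $\delta\le2e$.

Next we show that $\delta\le4e$ always. If $r'\le2e$, this follows from $\delta\le2r$. Otherwise, let $s_\theta$ and $t_\theta$ be the points at fraction $\theta\in[0,1]$ along geodesics from $a$ to $s$ and to $t$. Both lie in

$$B(a,\theta r)\cap B\big(b,\,r'+(1-\theta)r\big),$$

and this pair of balls has the same value of $e$. By (17), the continuous function $d(s_\theta,t_\theta)$ avoids the interval $(2e,r']$. It starts at zero, so $\delta\le2e$.

If $r'\ge r+d(a,b)$, then $I=B(a,r)$. Otherwise put $\nu=e/2$, and take $z$ on a geodesic from $a$ to $b$ with $d(a,z)=r-\nu$. Then $d(z,b)=r'-\nu$, and so

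$$B(z,\nu)\subseteq I\subseteq B(z,8\nu).$$

Wenger's theorem applies with $\Lambda=8$. ∎

## REFERENCES

[1] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 23(11), 2001.

[2] D. Bryant and P. Tupper. Submodular and strongly submodular functions and diversities. arXiv:2608.11468, 2026.

[3] D. Cohen, M. Cooper, P. Jeavons, and A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170(11), 2006.

[4] A. Delong, A. Osokin, H. Isack, and Y. Boykov. Fast approximate energy minimization with label costs. *IJCV*, 96(1), 2012.

[5] P. Dokania and M. P. Kumar. Parsimonious labeling. In *ICCV*, 2015.

[6] A. Fix, C. Wang, and R. Zabih. A primal-dual algorithm for higher-order multilabel Markov random fields. In *CVPR*, 2014.

[7] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *PAMI*, 25(10), 2003.

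[8] S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM*, 48(4), 2001.

[9] S. Jegelka and J. Bilmes. Submodularity beyond submodular energies: coupling edges in graph cuts. In *CVPR*, 2011.

[10] P. Kohli and M. P. Kumar. Energy minimization for linear envelope MRFs. In *CVPR*, 2010.

[11] P. Kohli, M. P. Kumar, and P. Torr. $\mathcal P^3$ & beyond: Move making algorithms for solving higher order functions. *PAMI*, 31(9), 2009.

[12] P. Kohli, L. Ladický, and P. Torr. Robust higher order potentials for enforcing label consistency. *IJCV*, 82(3), 2009.

[13] P. Kohli, A. Osokin, and S. Jegelka. A principled deep random field model for image segmentation. In *CVPR*, 2013.

[14] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *PAMI*, 26(2), 2004.

[15] L. Ladický, C. Russell, P. Kohli, and P. Torr. Graph cut based inference with co-occurrence statistics. In *ECCV*, 2010.

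[16] P. Pansari and M. P. Kumar. Truncated max-of-convex models. In *CVPR*, 2017.

[17] D. Schlesinger and B. Flach. Transforming an arbitrary minsum problem into a binary one. Technical report, Dresden University of Technology, 2006.

[18] S. Wenger. Characterizations of metric trees and Gromov hyperbolic spaces. *Math. Res. Lett.*, 15, 2008. arXiv:math/0603539.

[19] S. Živný, D. Cohen, and P. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157(15), 2009.
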